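# The Empowerment of Independent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potential empowerment is the capacity of the channel from closed-loop skills to a discounted future state. Capacities of independent channels add, so one expects the empowerment of independent MDPs to add as well. We show that it does not, and we determine the order of the failure. Empowerment is always superadditive, and at long horizons it obeys no other law: every nonnegative superadditive function on a finite family of products is approximated by the empowerment of explicit MDPs. In particular, two almost powerless MDPs can have an arbitrarily empowered product. At a fixed discount $\gamma$, the empowerment of any product is at most $1/(1-\gamma)$ times the sum over its factors, up to lower-order terms that do not depend on the number of states. A single almost powerless factor, whose analysis uses finite-field Kakeya sets, can already multiply empowerment by $1/(1-\gamma^2)$.

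## 1 Introduction

Suppose an agent operates two machines. Each has its own state, controls and noise, and nothing done to one affects the other. If the agent has ten bits of control over each machine, how many bits does it have over the pair?

For the original, open-loop definition of empowerment [14], the answer is twenty, because the joint channel is a product channel [20]. Ji, Myers, Levine and Eysenbach [12] work with a definition that differs in two respects: inputs are reactive skills, and the output is read at a geometric time. They show that this **potential empowerment** is the KL radius of the reachable occupancy polytope, and they interpret it as the centrality of a state. We ask how this radius behaves under products of MDPs. Both changes to the definition enter the answer. Feedback creates a gain over the sum, and the geometric time limits the gain.

**Powerless Parts can Form an Empowered Whole.** A reactive skill can copy noise from one machine into the other. Each machine then looks random, whatever the skill does, while the relation between them records the skill. We use this effect to realize every superadditive pattern of empowerment, with error $O(1-\gamma)$ relative to the largest value in the pattern (Theorem 4.5). For example, at long horizons there is an MDP of which 99 copies offer almost no control and 100 copies offer as much as we please.

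**The Horizon Limits the Gain.** Any information that a product acquires in one step could have been displayed, at that step, by its factors acting alone. The product's advantage is that it may keep this information while the separate factors lose it. As a result, the gain is asymptotically at most the horizon $1/(1-\gamma)$, for any number of factors (Theorem 4.4). Two factors attain $1/(1-\gamma^2)$ (Theorem 4.2).

These results characterize the empowerment of products in the long-horizon limit. At each fixed discount they determine the largest asymptotic gain to within a factor $1+\gamma<2$.

## 2 Related Work

The polytope view of skill learning is due to Eysenbach, Salakhutdinov and Levine [7]. It is extended to potential empowerment in [12], and the same objective is used in [13]. Several works treat states with multiple components. Bastankhah, Broderick and Eysenbach [2] study invariance to components whose dynamics ignore the action. Hu et al. [11] learn skills with one mutual information term per state factor. Shah et al. [19] study groups of agents, starting from the open-loop definition. We know of no earlier comparison between the closed-loop empowerment of a product and that of its factors.

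**Channels with State.** The closest results come from information theory. One decision made after observing random noise is Shannon's channel with causal side information [21]. Many parallel copies give the non-causal channel of Gel'fand and Pinsker [8], whose capacity can be larger. Strict superadditivity can therefore be read off from these classical results. However, Li and El Gamal [17] reduce the non-causal channel to an ordinary one with only an additive logarithmic loss. The leading-order gains below use several rounds of interaction. Our upper bound uses the exponential-race coupling of [17], see also [16], with an error term that depends only on the information actually delivered.

**Superactivation, Secret Sharing and Kakeya Sets.** We borrow the word *superactivation* from quantum information, where two channels of zero quantum capacity can have positive joint capacity [22] and detecting capacity can require arbitrarily many copies [3]. Our examples are classical, and their factors have small but nonzero empowerment. They adapt the share-refreshing step of proactive secret sharing [10]. They also resemble protocols that are secure alone but fail under composition [15]. Their analysis uses the finite-field Kakeya theorem [4, 5] much as randomness mergers do [6]. The passage from Kakeya sets to entropy inequalities follows Green and Ruzsa [9].

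## 3 Preliminaries

### 3.1 Potential Empowerment

An MDP $M=(\mathcal S,\mathcal A,p,s_0)$ has finite state and action sets and a fixed start state. Logarithms are natural. Fix $\gamma\in(0,1)$, and let $T$ be an independent time with
$$\Pr[T=t]=w_t\triangleq(1-\gamma)\gamma^t,\qquad t\ge 0 .$$
A *skill set* is a random variable $Z$, drawn before the rollout, together with a policy for each value of $Z$.

**Definition 3.1 (Potential empowerment [12]).** $\mathcal E(M)\triangleq\max I(Z;S_T)$, where the maximum is over skill sets.

Allowing randomized policies with memory does not change this value (Theorem A.1), so we allow them throughout. We also use a *clocked* version, in which the observer is told $T$:
$$\bar{\mathcal E}(M)\triangleq\sup I(Z;S_T,T)=\sup\sum_{t\ge0}w_t\,I(Z;S_t).$$
By the chain rule,
$$\mathcal E(M)\le\bar{\mathcal E}(M)\le\mathcal E(M)+h_\gamma,\qquad h_\gamma\triangleq H(T)\le\log\frac{e}{1-\gamma}.\tag{1}$$

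### 3.2 Products of MDPs

**Definition 3.2 (Product).** The MDP $M_1\times\dots\times M_k$ has tuples of states, tuples of actions, and dynamics
$$p(s'\mid s,a)=\prod_{i=1}^k p_i\big((s')^i\mid s^i,a^i\big).$$
Each factor begins at its own start state.

The factors never interact, but a policy sees all of them when it chooses each action. For $\mathbf a\in\mathbb Z_{\ge0}^k$, we write $M^{\mathbf a}$ for the product with $a_i$ copies of $M_i$. The empty product has empowerment zero.

## 4 The Empowerment of a Product

We begin with what remains of additivity, and then measure its failure:

- §4.1: Empowerment is superadditive. Apart from the clock term in (1), a gain requires feedback across factors and noise in at least two of them.
- §4.2: An almost powerless factor can multiply empowerment by $1/(1-\gamma^2)$.
- §4.3: No product gains asymptotically more than a factor $1/(1-\gamma)$.
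- §4.4: At long horizons, superadditivity is the only constraint.

### 4.1 What Remains of Additivity

**Proposition 4.1 (Superadditivity).** *For all MDPs,*
$$\mathcal E(M_1\times\dots\times M_k)\ge\sum_i\mathcal E(M_i).$$
*Conversely, a skill set on the product satisfies $I(Z;S_T)\le\sum_i\bar{\mathcal E}(M_i)$ in each of the following cases:*

1. *each factor's actions depend only on $Z$, that factor's history, and its own independent randomness;*
2. *at most one factor has stochastic dynamics.*

We prove Proposition 4.1 in Appendix B. The second case covers products of deterministic GridWorlds such as those in [12].

### 4.2 A Powerless Factor can Multiply Empowerment

Fix a prime power $q\ge7$ and an integer $N\ge1$. Let $V=\mathbb F_q^N$ and $L=\log|V|=N\log q$. The table defines a *writer* $M_{\rm w}$ and a *helper* $M_{\rm h}$. All draws are uniform and independent of the past, including the action just taken. States carry a time label until they become absorbing.

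| Time | Writer's state | Helper's state |
|---|---|---|
| $0$ | start | start |
| $1$ | idle | $y$: nature draws $y\in V$ |
| $2$ | $(x,v)$: the agent picks $x\in V$, then nature draws $v\in V$ | $y$ |
| $3$ | $(x,v)$ | $(y+bu,\,b)$: the agent picks $u\in V$, then nature draws $b\in\mathbb F_q^*$ |
| $\ge4$ | $x+cv$: the agent picks $c\in\mathbb F_q^*$ (absorbing) | unchanged (absorbing) |

**Geometric intuition.** The writer displays $x$ for two steps and then buries it under the noise $v$. The helper has many actions, but they move its occupancy very little. Up to the visible scalar $b$, its register is $u+b^{-1}y$, a random point on a line with direction $y$. A policy thus chooses one line in each direction. A union of such lines is a Kakeya set, and Kakeya sets are large. Hence every policy spreads its occupancy over much of $V$.

In the product, skill $z\in V$ plays
$$x=y+z,\qquad u=v,\qquad c=b.\tag{2}$$
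The final registers are $y+z+bv$ and $y+bv$. Their difference is $z$ forever.

**Theorem 4.2 (A powerless helper).** *For every $\gamma\in(0,1)$,*
$$\gamma^2(1-\gamma^2)L\le\mathcal E(M_{\rm w})\le\gamma^2(1-\gamma^2)L+\gamma^4\log q,$$
$$\mathcal E(M_{\rm h})\le\gamma^3N,\qquad\mathcal E(M_{\rm w}\times M_{\rm h})\ge\gamma^2L .$$
*Consequently, for every $\gamma$ and $\epsilon>0$ there are MDPs with $\mathcal E(M_1)\ge1/\epsilon$, $\mathcal E(M_2)\le\epsilon$, and*
$$\mathcal E(M_1\times M_2)\ge\frac{1-\epsilon}{1-\gamma^2}\,\mathcal E(M_1).$$

For example, take $\gamma=0.99$, $N=256$ and $q=2^{256}$. The writer has at most 1,525 bits of empowerment and the helper has at most 359. Their product has more than 64,000.

The helper also changes which states are central.

**Corollary 4.3 (An independent factor can reverse centrality).** *For every $\gamma$ and $\epsilon>0$, there are an MDP with two states $s,s'$ and an independent MDP with start state $h$ such that, writing start states as arguments,*
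$$\mathcal E(h)\le\epsilon,\qquad\mathcal E(s')>\mathcal E(s),\qquad\mathcal E(s',h)\le(1-\gamma^2+\epsilon)\,\mathcal E(s,h).$$

We prove both statements in Appendix D, using an entropy form of the Kakeya theorem from Appendix C.

### 4.3 The Horizon Bounds the Gain

Could more factors, or larger ones, produce an unbounded gain at a fixed discount? The next theorem rules this out. Let
$$\phi(u)\triangleq u+2\sqrt u .$$

**Theorem 4.4 (Horizon bound).** *For every $k$ and all MDPs $M_1,\dots,M_k$,*
$$\mathcal E(M_1\times\dots\times M_k)\le\frac1{1-\gamma}\sum_{i=1}^k\phi\big(\bar{\mathcal E}(M_i)\big)\le\frac1{1-\gamma}\sum_{i=1}^k\phi\big(\mathcal E(M_i)+h_\gamma\big).$$

We prove Theorem 4.4 in Appendix E. The proof splits each one-step increase in the product's total correlation into one term per factor. It then builds, for each factor alone, a single skill set that displays all of that factor's terms at their respective times.

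To compare the two theorems, let $c(\gamma)$ be the limit superior of
$$\frac{\mathcal E(M_1\times\dots\times M_k)}{\sum_i\mathcal E(M_i)}$$
over all finite products, as the average $\frac1k\sum_i\mathcal E(M_i)$ tends to infinity. Since $\phi$ is concave and $\phi(u)/u\to1$, Theorems 4.2 and 4.4 give
$$\frac1{1-\gamma^2}\le c(\gamma)\le\frac1{1-\gamma}.\tag{3}$$

The sum of the factors' empowerments is also the optimal value of the factorized objective $\sum_iI(Z_i;S^i_T)$. That objective can therefore underestimate empowerment by a factor of the order of the horizon, and asymptotically by no more.

### 4.4 Is Superadditivity the Only Law?

Fix a vector $\mathbf n$ of $k$ positive integers, and let $\mathcal B=\{\mathbf a\in\mathbb Z^k:\mathbf 0\le\mathbf a\le\mathbf n\}$. Call $f:\mathcal B\to[0,\infty)$ *superadditive* if
$$f(\mathbf a+\mathbf b)\ge f(\mathbf a)+f(\mathbf b)\qquad\text{whenever }\mathbf a,\mathbf b,\mathbf a+\mathbf b\in\mathcal B .$$
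Such an $f$ is nondecreasing and has $f(\mathbf 0)=0$. By Proposition 4.1, the function $\mathbf a\mapsto\mathcal E(M^{\mathbf a})$ is always superadditive. The converse holds at long horizons.

**Theorem 4.5 (Every superadditive function occurs).** *There is a constant $K$, depending only on $\mathbf n$, with the following property. For every superadditive $f$ on $\mathcal B$ and every $\gamma\in(0,1)$, there are MDPs $M_1,\dots,M_k$ such that*
$$\big|\mathcal E(M^{\mathbf a})-f(\mathbf a)\big|\le K(1-\gamma)f(\mathbf n)\qquad\text{for all }\mathbf a\in\mathcal B .$$

We prove Theorem 4.5 in Appendix F. With $\mathbf n=(1,\dots,1)$, it says that the empowerment of subsets of independent systems can imitate any nonnegative superadditive cooperative game. With $k=1$, $\mathbf n=j$, and $f$ vanishing below $j$, it gives the following.

**Corollary 4.6 (Superactivation at any number of copies).** *Let $j\ge2$ and $\epsilon>0$. For every $\gamma$ close enough to $1$, there is an MDP $M$ with $\mathcal E(M^{j-1})\le\epsilon$ and $\mathcal E(M^{j})\ge1/\epsilon$.*

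The order of the error in Theorem 4.5 cannot be improved. Take $f(1,0)=f(0,1)=0$ and $f(1,1)=F$. If two MDPs realize $f$ within $\delta$, then Theorem 4.4 gives
$$F-\delta\le\frac{2\,\phi(\delta+h_\gamma)}{1-\gamma}.$$
Hence $\delta\ge(1-o(1))(1-\gamma)F/3$ as $F\to\infty$ at fixed $\gamma$.

## 5 Discussion, Limitations, & Future Work

A small KL radius says that all policies produce similar occupancies. It says much less about how a system can be correlated with another one under feedback. A component that looks uncontrollable in isolation can thus account for most of an agent's empowerment. Theorem 4.4 bounds what is lost by evaluating components separately.

**Limitations & Future Work.** We have not determined $c(\gamma)$ exactly: the two sides of (3) differ by a factor $1+\gamma$. Theorem 4.4 gives a ratio bound only for large empowerment, since the square root and $h_\gamma$ can dominate otherwise. Our examples have large state and action spaces and rely on exact arithmetic, so they do not show how large the effect is in typical control problems. Finally, the helper is powerless from its start state, but not from the states it reaches after $y$ is drawn.

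## A Preliminaries for Proofs

We use three known results. The first combines [1, Ch. 3] with [12, Thm. 4.1].

**Theorem A.1 (Occupancies and KL radius).** *Let $\mathcal P$ be the convex hull of the laws of $S_T$ under deterministic stationary policies. The law of $S_T$ under any randomized policy with memory lies in $\mathcal P$, and*
$$\mathcal E(M)=\min_\rho\max_{\mu\in\mathcal P}D_{\rm KL}(\mu\,\|\,\rho).$$

For any $\rho$, the information $I(Z;S_T)$ is at most the average divergence of the skill occupancies from $\rho$. So skill sets with memory cannot exceed $\mathcal E(M)$. The maximum is attained by a distribution on the vertices of $\mathcal P$, and hence by a finite-valued $Z$.

**Theorem A.2 (Finite-field Kakeya [5, Thm. 1]).** *A subset of $\mathbb F_q^m$ that contains a line in every direction has at least $(q/2)^m$ points.*

**Theorem A.3 (Donsker–Varadhan; see [18, Ch. 4]).** *For probability measures $P,Q$ and measurable $g$ such that $\mathbb E_Qe^g<\infty$ and $\mathbb E_Pg$ is defined,*
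$$D_{\rm KL}(P\|Q)\ge\mathbb E_Pg-\log\mathbb E_Qe^g .$$

All lower bounds for our constructions use one observation. Let $Z$ be uniform on a finite set, and let $J$ be a set of times. Suppose that $S_T$ reveals whether $T\in J$, and determines $Z$ when it does. Then $H(Z\mid S_T)\le\Pr[T\notin J]\,H(Z)$, so
$$I(Z;S_T)\ge\Pr[T\in J]\,H(Z).\tag{4}$$

All upper bounds for our constructions are obtained by bounding each term $I(Z;S_t)$ of $\bar{\mathcal E}$. A *delay by $d$* puts a chain of $d$ idle states in front of every factor. It multiplies both kinds of bound by $\gamma^d$.

## B What Remains of Additivity

*Proof of Proposition 4.1.* Run an optimal skill set in each factor, with independent skills $Z_1,\dots,Z_k$. Independence gives
$$I(Z_1,\dots,Z_k;S_T)\ge\sum_iI(Z_i;S_T)\ge\sum_iI(Z_i;S_T^i)=\sum_i\mathcal E(M_i).$$

For the converse, recall that $I(Z;S_T)\le\sum_tw_tI(Z;S_t)$.

In case 1, the states $S_t^1,\dots,S_t^k$ are independent given $Z$. Hence $I(Z;S_t)\le\sum_iI(Z;S_t^i)$, and we average over $t$.

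In case 2, suppose that factors $2,\dots,k$ are deterministic. Then
$$I(Z;S_t)\le I(Z;S_t^1)+\sum_{i\ge2}H(S_t^i).$$
An agent in $M_1$ alone can reproduce the law of $(Z,S^1_t)$ for all $t$ by simulating the other factors in its memory. An agent in $M_i$ alone, for $i\ge2$, can take as its skill a sample of that factor's entire action sequence. This skill determines the state at each time $t$, so it delivers information $H(S_t^i)$. Averaging over $t$ finishes the proof. ∎

## C An Entropy Form of the Kakeya Theorem

The following lemma says that the helper's move cannot remove much entropy, even given side information. It is an averaged, additive variant of [9, Thm. 1.3]. The proof uses the tensor-power and random-translate arguments of that paper.

**Lemma C.1.** *Let $q\ge7$ and $V=\mathbb F_q^N$. Let $X,U$ be random elements of $V$, and let $Q$ be any random variable. If $B$ is uniform on $\mathbb F_q^*$ and independent of $(X,U,Q)$, then*
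$$H(X+BU\mid B,Q)\ge H(X\mid Q)-N .$$

*Proof.* We may condition on a value of $Q$ and drop it from the notation. The case $N=0$ is trivial. For $c\in\mathbb F_q$ put $H_c=H(U+cX)$, and let $\bar H=\frac1q\sum_cH_c$. We first show that
$$\bar H\ge H(X)-N\log2.\tag{5}$$

Let $n$ be a multiple of $q$. Take independent copies $(X_j,U_j)_{j\le n}$, and fix labels $c_j\in\mathbb F_q$ that take each value $n/q$ times. Define two random points of $V^n$:
$$D=(X_j)_j,\qquad P=(U_j+c_jX_j)_j .$$
For every $c$, the point $P+cD$ has independent coordinates, with $n/q$ copies of $U+c'X$ for each $c'\in\mathbb F_q$. Its entropy is therefore $n\bar H$.

Fix $\eta>0$. Let $\mathcal T_c$ be the set of values of $P+cD$ that have probability at least $e^{-n(\bar H+\eta)}$, so that $|\mathcal T_c|\le e^{n(\bar H+\eta)}$. By the weak law of large numbers, for large $n$ the following hold together with probability at least $1/2$:

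- $P+cD\in\mathcal T_c$ for every $c\in\mathbb F_q$;
- the value taken by $D$ has probability at most $e^{-n(H(X)-\eta)}$.

Let $G$ be the set of values that $D$ takes on this event. Then $|G|\ge\frac12e^{n(H(X)-\eta)}$. Each $g\in G$ has a base point $p_g$ with $p_g+cg\in\mathcal T_c$ for all $c$.

Now take $r$ independent uniform translates of $G$. The expected number of points of $V^n$ that they miss is at most $|V^n|e^{-r|G|/|V^n|}$. So there are $y_1,\dots,y_r$ with
$$V^n=\bigcup_i(G+y_i),\qquad r\le\frac{|V^n|}{|G|}\big(1+\log|V^n|\big).$$
The set $\bigcup_{c,i}(\mathcal T_c+cy_i)$ contains the line $\{p_g+c(g+y_i):c\in\mathbb F_q\}$ for all $g$ and $i$. It thus contains a line in every direction, and Theorem A.2 gives
$$2^{-nN}|V^n|\le q\,r\,e^{n(\bar H+\eta)}\le2q\,|V^n|\big(1+\log|V^n|\big)\,e^{n(\bar H-H(X)+2\eta)} .$$
Taking logarithms, dividing by $n$, and letting $n\to\infty$ and then $\eta\to0$ proves (5).

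Finally, $H(X+bU)=H_{1/b}$ for $b\ne0$, and $H_0\le N\log q$. Therefore
$$H(X+BU\mid B)=\frac1{q-1}\sum_{c\ne0}H_c\ge\bar H-\frac{H_0}q\ge H(X)-N\Big(\log2+\frac{\log q}q\Big).$$
The last bracket is less than $1$ for $q\ge7$. ∎

## D The Writer and the Helper

*Proof of Theorem 4.2.* **The writer.** Fix any skill set. At times $0$ and $1$ the state is constant. At times $2$ and $3$ we have $I(Z;x,v)=I(Z;x)\le L$, because $v$ is independent of $(Z,x)$. Since $c\neq0$, the triple $(x,c,x+cv)$ determines $v$. Hence
$$H(x+cv\mid Z)\ge H(x+cv\mid Z,x)\ge H(v\mid Z,x)-H(c)\ge L-\log q .$$
So $I(Z;S_t)\le\log q$ for $t\ge4$. Summing with weights $w_t$ gives the upper bound, since $w_2+w_3=\gamma^2(1-\gamma^2)$. For the lower bound, play $x=Z$ with $Z$ uniform on $V$, and apply (4) with $J=\{2,3\}$.

**The helper.** Before time $3$ the state is independent of $Z$. For $t\ge3$, Lemma C.1 with $Q=Z$ gives
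$$I(Z;S_t)=I(Z;y+bu\mid b)\le L-\big(H(y\mid Z)-N\big)=N .$$
Hence $\mathcal E(M_{\rm h})\le\bar{\mathcal E}(M_{\rm h})\le\gamma^3N$.

**The product.** Let $Z$ be uniform on $V$ and use (2). Each action is a function of $Z$ and the current joint state. The joint state determines $Z$ at all times $t\ge2$:

- at time $2$, $Z=x-y$;
- at time $3$, $Z=x+bv-(y+bu)$;
- afterwards, $Z$ is the difference of the two registers.

Now (4) gives $\mathcal E(M_{\rm w}\times M_{\rm h})\ge\gamma^2L$.

**The consequence.** Choose $N$ with $\gamma^2/N\le\epsilon(1-\gamma^2)$. Then delay both factors by a $d$ with $\gamma^dN\le\epsilon$, and call them $M_1$ and $M_2$. We obtain $\mathcal E(M_2)\le\epsilon$ and
$$\mathcal E(M_1)\le(1+\epsilon)(1-\gamma^2)\gamma^{d+2}L\le(1+\epsilon)(1-\gamma^2)\,\mathcal E(M_1\times M_2).$$
Neither choice depends on $q$, so we may take $q$ large enough that $\mathcal E(M_1)\ge1/\epsilon$. ∎

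*Proof of Corollary 4.3.* Let $N'=\lceil(1-\gamma^2)N\rceil+1$. Let $M'$ be the deterministic MDP that idles at time $1$, and from time $2$ on holds an element of $\mathbb F_q^{N'}$ chosen by the agent. Then
$$\mathcal E(M')=\bar{\mathcal E}(M')=\gamma^2N'\log q>\gamma^2(1-\gamma^2)L+\gamma^4\log q\ge\mathcal E(M_{\rm w}).$$
By case 2 of Proposition 4.1,
$$\mathcal E(M'\times M_{\rm h})\le\gamma^2N'\log q+\gamma^3N .$$
For large $N$ and $q$, the right side is at most $(1-\gamma^2+\epsilon)\gamma^2L$, while $\mathcal E(M_{\rm w}\times M_{\rm h})\ge\gamma^2L$. Delay all three MDPs by a $d$ with $\gamma^dN\le\epsilon$. Take the disjoint union of $M_{\rm w}$ and $M'$, with their start states as $s$ and $s'$. ∎

## E The Horizon Bound

We first show that information gained about an auxiliary variable in one transition can be turned into information about a skill drawn in advance. The coupling is that of Li and El Gamal [17].

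**Lemma E.1.** *Let $(U,X,A,Y)$ be finite-valued, and suppose that $Y$ has conditional law $p(\cdot\mid X,A)$ given $(U,X,A)$. Then there are a random variable $W$ independent of $X$ and a randomized rule choosing $A'$ from $(X,W)$ with the following property. If $Y'\sim p(\cdot\mid X,A')$, then $Y'$ has the law of $Y$, and*
$$I(U;Y)-I(U;X)\le\phi\big(I(W;Y')\big).$$

*Proof.* Write $\mu$ for the joint law of $(U,X,A,Y)$ and for its conditionals. Let $W=(W_u)_u$ consist of independent $\mathrm{Exp}(1)$ variables. Define
$$\xi=\min_u\frac{W_u}{\mu(u\mid X)},$$
with division by zero giving $+\infty$, and let $U'$ be the minimizer. Given $X$, this is a race of exponentials whose rates sum to one. So $U'\sim\mu(\cdot\mid X)$ and $\xi\sim\mathrm{Exp}(1)$. Draw $A'\sim\mu(\cdot\mid X,U')$. Then $(U',X,A',Y')$ has law $\mu$.

Consider the statistic
$$F(w,y)=\min_u\frac{w_u}{\mu(u\mid y)} .$$
For each fixed $y$, we have $F(W,y)\sim\mathrm{Exp}(1)$. Under the product of the marginals of $W$ and $Y'$, it follows that $\mathbb EF^{-\lambda}=\Gamma(1-\lambda)$ for $0<\lambda<1$. Under their joint law, taking $u=U'$ gives
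$$F(W,Y')\le\xi\,\frac{\mu(U'\mid X)}{\mu(U'\mid Y')} .$$
Let $\kappa=\mathbb E[-\log\xi]$, which is Euler's constant, and let $G=I(U;Y)-I(U;X)$. Then
$$\mathbb E[-\log F(W,Y')]\ge\kappa+H(U\mid X)-H(U\mid Y)=\kappa+G .$$

Apply Theorem A.3 with $g=-\lambda\log F$, and use the series
$$\log\Gamma(1-\lambda)=\kappa\lambda+\sum_{j\ge2}\frac{\zeta(j)}j\lambda^j\le\kappa\lambda+\frac{\lambda^2}{1-\lambda}.$$
Writing $I=I(W;Y')$, we obtain $I\ge\lambda G-\lambda^2/(1-\lambda)$, that is,
$$G\le\frac I\lambda+\frac\lambda{1-\lambda}.$$
If $I>0$, the choice $\lambda=\sqrt I/(1+\sqrt I)$ gives $G\le I+2\sqrt I$. If $I=0$, let $\lambda\to0$. ∎

*Proof of Theorem 4.4.* Fix an optimal skill set on the product, with $Z$ finite-valued.

**Step 1: Split the information among factors and times.** For random variables $X_1,\dots,X_k$, define the total correlation
$$C(X_1,\dots,X_k)=H(Z)+\sum_iH(X_i)-H(Z,X_1,\dots,X_k).$$
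Put $C_t=C(S_t^1,\dots,S_t^k)$. Then $C_0=0$, and subadditivity of entropy gives $I(Z;S_t)\le C_t$.

For each $i$, the quantity $C$ equals $I(Z,X_{-i};X_i)$ plus a term that does not involve $X_i$. We can therefore advance the factors from time $t$ to time $t+1$ one at a time. With
$$U_t^i=\big(Z,\;S_{t+1}^1,\dots,S_{t+1}^{i-1},\;S_t^{i+1},\dots,S_t^k\big),$$
this gives
$$C_{t+1}-C_t=\sum_iG_t^i,\qquad G_t^i\triangleq I(U_t^i;S_{t+1}^i)-I(U_t^i;S_t^i).$$
The $G_t^i$ are bounded uniformly in $t$, and $\sum_{r>t}w_r=w_{t+1}/(1-\gamma)$. Exchanging sums yields
$$\mathcal E(M_1\times\dots\times M_k)\le\sum_tw_tC_t=\frac1{1-\gamma}\sum_i\sum_{t\ge0}w_{t+1}G_t^i.\tag{6}$$

**Step 2: Display each factor's terms in that factor alone.** Fix $i$. The factors make independent transitions given the joint state and action. So $S_{t+1}^i$ has conditional law $p_i(\cdot\mid S_t^i,A_t^i)$ given $(U_t^i,S_t^i,A_t^i)$. Lemma E.1 therefore applies to $(U_t^i,S_t^i,A_t^i,S_{t+1}^i)$. For each $t$, it provides a variable $W_t$ and an action rule.

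In $M_i$ alone, draw the skill $\widetilde Z=(W_0,W_1,\dots)$ with independent components. At time $t$, apply the $t$-th rule to $W_t$ and the current state $\widetilde S_t$. This state depends only on earlier components and earlier randomness, so it is independent of $W_t$. By induction, it has the law of $S_t^i$. The lemma then gives
$$G_t^i\le\phi\big(I(W_t;\widetilde S_{t+1})\big)\le\phi\big(I(\widetilde Z;\widetilde S_{t+1})\big).$$
The function $\phi$ is concave and increasing, and $I(\widetilde Z;\widetilde S_0)=0=\phi(0)$. By Jensen's inequality,
$$\sum_{t\ge0}w_{t+1}G_t^i\le\phi\Big(\sum_{t\ge0}w_tI(\widetilde Z;\widetilde S_t)\Big)\le\phi\big(\bar{\mathcal E}(M_i)\big).$$
Substituting into (6) proves the first inequality. The second follows from (1). ∎

## F Every Superadditive Function Occurs

Each factor will join a team that holds a secret as the sum of its registers. The team then refreshes its registers repeatedly, with each member taking a turn as the helper. A complete team can keep its secret. An incomplete team loses it on the turn of a missing member.

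*Proof of Theorem 4.5.* Put $n=\sum_in_i$ and $F=f(\mathbf n)$. If $F=0$, use one-state MDPs. Otherwise, let the integer $N$ and the prime power $q$ be large, and put $\Lambda=N\log q$.

**Construction.** A *team* is a nonzero $\tau\in\mathcal B$. It has $\tau_i$ distinct *seats* of type $i$, and a register space
$$V_\tau=\mathbb F_q^{N_\tau},\qquad N_\tau=\lfloor Nf(\tau)\rfloor,\qquad L_\tau=N_\tau\log q .$$
Let $R$ be the total number of seats. List them so that the seats of each team are consecutive.

The first action in $M_i$ chooses a seat of type $i$, in any team $\tau$, and a register $x\in V_\tau$. The state remembers the seat from then on. There follows one *phase* of three steps for each seat $\sigma$ in the list. During this phase, a factor seated at $\sigma$ is a *leader*, and a factor at another seat of the same team is a *follower*. All other factors keep their registers and wait. The three steps are:

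1. In each follower, nature draws a uniform $v\in V_\tau$, which is stored.
2. In each leader, the agent picks $u\in V_\tau$. Nature then draws a uniform $b\in\mathbb F_q^*$, which is stored, and the register becomes $x+bu$.
3. In each follower, the agent picks $c\in\mathbb F_q^*$, and the register becomes $x+cv$. All stored values $v$ and $b$ are erased.

States carry a time label, and they become absorbing at time $t^*=1+3R$. Each factor's rules refer only to its own seat, its own data and the time. So these rules define MDPs $M_1,\dots,M_k$. In a product, a seat may be empty or may be taken by several factors.

**Lower bound.** Let $\mathbf a\ne\mathbf 0$. In $M^{\mathbf a}$, fill each seat of team $\mathbf a$ exactly once. Write a uniform $Z\in V_{\mathbf a}$ in one register and $0$ in the others. In each phase of this team, the leader plays $u=-\sum v$, summed over the followers, and the followers play $c=b$. Each phase preserves the sum of the registers. Hence the state determines $Z$ from time $t^*$ on, and (4) gives
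$$\mathcal E(M^{\mathbf a})\ge\gamma^{t^*}L_{\mathbf a}\ge\gamma^{t^*}\Lambda\big(f(\mathbf a)-1/N\big).\tag{7}$$

**Upper bound at absorption.** Fix any skill set on $M^{\mathbf a}$. Condition on the value of $Z$ and on the seating, which is chosen before any noise is drawn. Let $n_\tau$ be the number of factors in team $\tau$. Choose a least occupied seat of $\tau$, and let $m_\tau$ be its number of occupants. Let $\mathcal H_\tau$ be the history of states up to the start of that seat's phase. We track the joint entropy of the team's registers given $\mathcal H_\tau$.

*The phase of the least occupied seat.* This phase has $n_\tau-m_\tau$ followers. Their draws $v$ are uniform and independent of $\mathcal H_\tau$. These draws can be recovered from $\mathcal H_\tau$, the new registers and the actions $c$. The actions $c$ have total entropy at most $n\log q$. So after this phase the registers have conditional entropy at least
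$$(n_\tau-m_\tau)L_\tau-n\log q .$$

*Each later phase of the team.* Let $X$, $X'$ and $X''$ be the team's registers before the phase, after step 2 and after step 3. Let $\mathbf v$ collect the followers' draws. Since $\mathbf v$ is independent of $(X,\mathcal H_\tau)$,
$$H(X\mid\mathcal H_\tau,\mathbf v)=H(X\mid\mathcal H_\tau).$$

Next, update the leaders' registers one at a time. For each leader, apply Lemma C.1 with $Q$ consisting of $\mathcal H_\tau$, $\mathbf v$, and the current values of the team's other registers. This leader's draw $b$ is independent of its register, its action and $Q$, because all actions $u$ are chosen before any draw $b$ of the phase. The chain rule gives
$$H(X'\mid\mathcal H_\tau,\mathbf v)\ge H(X\mid\mathcal H_\tau,\mathbf v)-nN_\tau .$$

Finally, $X'$ is determined by $X''$, $\mathbf v$ and the actions $c$. Therefore
$$H(X''\mid\mathcal H_\tau)\ge H(X''\mid\mathcal H_\tau,\mathbf v)\ge H(X'\mid\mathcal H_\tau,\mathbf v)-n\log q .$$
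So each later phase lowers the conditional entropy by at most $n(FN+\log q)$.

*Combining the teams.* The history $\mathcal H_\tau$ determines the final registers of all teams listed before $\tau$. There are $R$ phases in total. By the chain rule, the final registers of all factors have joint entropy at least
$$\sum_\tau(n_\tau-m_\tau)L_\tau-nR(FN+\log q).$$
Given the seating alone, their entropy is at most $\sum_\tau n_\tau L_\tau$.

Team $\tau$ contains at least $m_\tau\tau_i$ factors of type $i$, so $\sum_\tau m_\tau\tau\le\mathbf a$. Superadditivity now gives
$$\sum_\tau m_\tau L_\tau\le\Lambda\sum_\tau m_\tau f(\tau)\le\Lambda f(\mathbf a).$$
The seating has entropy at most $n\log R$. Averaging over $Z$ and the seating, we conclude that for $t\ge t^*$,
$$I(Z;S_t)\le\Lambda f(\mathbf a)+nR(FN+\log q)+n\log R.\tag{8}$$

**Upper bound before absorption.** At a given time $t<t^*$, each factor has at most $Rq^{2FN+1}$ possible states. Hence
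$$I(Z;S_t)\le2nF\Lambda+n\log(Rq).\tag{9}$$

**Rescaling.** Let $N$ and $q$ both tend to infinity. The error terms in (8) and (9) are $o(\Lambda)$, uniformly in $\mathbf a$ and in the skill set. Thus
$$\mathcal E(M^{\mathbf a})\le\Lambda\Big(f(\mathbf a)+2nF(1-\gamma^{t^*})+o(1)\Big).\tag{10}$$
Delay all factors by the least $d$ with $\gamma^d\Lambda\le1$. Since $\Lambda>1$, we have $\gamma<\gamma^d\Lambda\le1$. For the delayed MDPs, (7) and (10) become
$$\gamma^{t^*+1}f(\mathbf a)-o(1)\le\mathcal E(M^{\mathbf a})\le f(\mathbf a)+2nF(1-\gamma^{t^*})+o(1).$$
Using $1-\gamma^j\le j(1-\gamma)$ and $f(\mathbf a)\le F$, the error on either side is at most $2nt^*(1-\gamma)F+o(1)$. For large enough $N$ and $q$, the theorem holds with $K=3nt^*$. ∎
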